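# How Slow Is ViscoReg? An Arrhenius Law for Training on the Viscous Eikonal Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

ViscoReg learns a signed distance function by minimizing $\int\big||\nabla u|-1-\varepsilon\Delta u\big|^p$ for $p=1$ or $2$. Its stability was justified by linearizing the gradient flow about a plane. We determine the best possible global guarantee, up to polynomial factors. We study this loss alone, in function space, on a smooth bounded domain in $\mathbb R^3$ with inradius $R$ and exact boundary values.

At fixed small viscosity, we find the worst-case convergence time of small-step implicit gradient descent as a function of the initial loss, for losses up to $1$. The time is polynomial in $1/\varepsilon$ a fixed factor below the level $8^p\pi\varepsilon^3$. It is $e^{R/\varepsilon}$ at that level. A fixed factor above it, the time is $e^{2R/\varepsilon}$ if initial data of arbitrary amplitude are allowed.

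For $p=2$, suitably initialized training stays near any prescribed Lipschitz solution of the Eikonal equation for an exponentially long time. For $p=1$ on a ball, we construct exact solutions of the annealed flow with a point-mass residual. They keep a spurious surface forever under any decreasing schedule of small slope that starts from a small $\varepsilon_0$ and ends by time $e^{\rho/\varepsilon_0}$, for fixed $\rho<R$.

## 1 Introduction

Neural signed distance functions (SDFs) represent a surface $\partial\Omega$ as the zero set of a function trained to satisfy the Eikonal equation
$$|\nabla u|=1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1}$$
The desired solution is $d=\operatorname{dist}(\cdot,\partial\Omega)$, but many zig-zag functions also satisfy (1) almost everywhere. Some of them change sign and so create ghost surfaces.

ViscoReg (Krishnan & Duraiswami, 2025) trains instead on the residual of
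$$|\nabla u_\varepsilon|=1+\varepsilon\Delta u_\varepsilon\ \text{ in }\Omega,\qquad u_\varepsilon=0\ \text{ on }\partial\Omega, \tag{2}$$
and lowers $\varepsilon$ during training. The solution of (2) is unique and tends to $d$. The authors show that the gradient flow, linearized about a plane, damps every nonzero frequency. They also observe escape from zig-zag initializations in one dimension. A natural improvement would be a global guarantee. **How long can viscosity take to remove a wrong solution?**

The obstruction we find is a conical pit. Its loss is concentrated at its tip and depends on its radius $\rho$ only through a term of size about $e^{-\rho/\varepsilon}$. Filling the pit therefore lowers the loss by almost nothing until the pit is nearly gone. Our contributions are:

- **Matching upper and lower bounds.** For $p=1,2$ and fixed small $\varepsilon$, Theorem 1 gives the worst-case convergence time up to polynomial factors, through the whole transition at loss $8^p\pi\varepsilon^3$. The exponents depend on the shape only through its inradius.
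- **Every wrong solution is close to a trap.** For $p=2$ and fixed small $\varepsilon$, Theorem 2 shows that exponentially long-lived states approximate every 1-Lipschitz function with zero boundary values.
- **A lower bound for annealing.** For $p=1$ on a ball, Theorem 3 gives exact solutions for all decreasing schedules with small initial value and slope, including those that reach zero.

## 2 Related Work

### 2.1 Neural Signed Distance Functions

The Eikonal loss is due to Gropp et al. (2020). Yang et al. (2023) studied its unconstrained gradient flow as a model of training and identified an instability. Krishnan & Duraiswami (2025) use the same model for the viscous loss, and we adopt it. Jimenez et al. (2026) observe networks trained on an inviscid Hamilton–Jacobi residual converging to folded solutions. They describe such solutions as minima of the true solution and distance functions. Our traps are viscous versions of these minima.

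### 2.2 Residual Minimization

The closest convergence results are those of Bokanowski, Esteve-Yagüe & Tsai (2026) for monotone finite-difference residuals. They prove that all critical points are solutions and obtain linear convergence under further hypotheses. Their Lemma 4 bounds the inverse Jacobian by an exponential in the inradius of the grid graph. Our Lemma 1 is a continuum analogue, also proved with a barrier.

Estimates of this kind bound the training time from above. We show that the exponential is attained by the nonlinear dynamics, find its exact rate, and locate the loss at which it appears. We know of no earlier lower bound of this type for the viscous Eikonal loss.

### 2.3 Metastability and Symmetrization

Deducing slow motion from an energy lower bound is the method of Bronsard & Kohn (1990), extended to exponential times by Grant (1995). In one dimension the $p=2$ flow is of Cahn–Hilliard type in $u'$, so slow motion is expected there. Slow bubbles in higher dimensions were studied by Alikakos & Fusco (1998).

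Our energy bound uses the level-set method of Talenti (1976). Hamel, Nadirashvili & Russ (2011) and Hamel, Rossi & Russ (2017) study extremal bounded drifts for linear operators. The construction in Section 4 resembles the explicit solutions of total variation flow in Bellettini, Caselles & Novaga (2002). Its integral condition parallels the cooling criterion of Hajek (1988), although our dynamics contain no noise.

## 3 Convergence Analysis

Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain, and let $R=\max d$. We write $\|\cdot\|_p$ for the $L^p(\Omega)$ norm, $f_\pm=\max(\pm f,0)$, and $B_s$ for the ball of radius $s$ about the origin. Throughout, $\varepsilon$ is sufficiently small. This threshold and the constants $c,C>0$ depend only on $\Omega$ and, in Theorems 2 and 3, on the objects fixed at the start of the statement.

### 3.1 Loss and Training Dynamics

For $u\in X=H^2(\Omega)\cap H^1_0(\Omega)$ and $p\in\{1,2\}$, set
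$$r(u)=|\nabla u|-1-\varepsilon\Delta u,\qquad \mathcal L(u)=\|r(u)\|_p^p.$$
We also use
$$\ell=(8^p\pi\varepsilon^3)^{1/p},\qquad \delta=e^{-R/\varepsilon},\qquad q(s)=e^{-s/\varepsilon}\Big(1+\frac s\varepsilon+\frac{s^2}{2\varepsilon^2}\Big).$$
The loss is neither smooth nor convex, so we approach its gradient flow through implicit steps.

**Definition 3.1 (Implicit gradient descent).** Fix $0<\tau\le\varepsilon^3$. Given $u_k\in X$, let $\Psi_k(v)=\mathcal L(v)+\|v-u_k\|_2^2/(2\tau)$. Choose any $u_{k+1}\in X$ that achieves at least half of the best possible decrease:
$$\Psi_k(u_k)-\Psi_k(u_{k+1})\ge\tfrac12\big(\Psi_k(u_k)-\inf_X\Psi_k\big).$$
Put $u(t)=u_{\lfloor t/\tau\rfloor}$.

Such steps always exist, and they satisfy $\|u_{k+1}-u_k\|_2^2\le2\tau(\mathcal L(u_k)-\mathcal L(u_{k+1}))$. By Cauchy–Schwarz,
$$\|u(t)-u(0)\|_2^2\le 2t\,\big(\mathcal L(u(0))-\mathcal L(u(t))\big). \tag{3}$$

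**Definition 3.2 (Descent path).** A *descent path* is either an implicit gradient descent or an $L^2$-continuous curve in $X$ that satisfies (3). Its *convergence time* is
$$T=\inf\{t\ge0:\ \|u(t')-u_\varepsilon\|_2\le\varepsilon^3\text{ for all }t'\ge t\}.$$

Any gradient flow in $X$ that obeys the energy inequality is a descent path. So is such a flow in the parameters of a model $u_\theta\in X$ with $\|D_\theta u_\theta\|_{\ell^2\to L^2}^2\le\Lambda$, once time is multiplied by $\Lambda$.

### 3.2 Convergence Time

For a measurable vector field $b$ with $|b|\le1$, let $L_b=b\cdot\nabla-\varepsilon\Delta$, and let $G_b:L^2\to X$ be its inverse. We need four preliminary results. The first holds for every drift.

**Lemma 1.** We have $0\le G_b1\le C/\delta$, and for $f\in L^2$,
$$\|G_bf\|_2\le C\varepsilon^{-4}\big(1+\|G_b1\|_2\big)\|f\|_1.$$
For every $\lambda\ge0$ and $f\in L^2$, the equation $r(u)+\lambda u=f$ has a unique solution in $X$.

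The second bounds the cost of a pit, with an exponentially small remainder.

**Lemma 2.** Let $u\in X$.

(a) Let $U\subseteq\Omega$ be open, and suppose $u\ge a_0$ on $\partial U$. If $A=U\cap\{u<a_0\}$ has volume at least $|B_s|$, then
$$\|r(u)_-\|_{L^p(A)}\ge(1-q(s))\,\ell.$$

(b) If $\|r(u)_-\|_p\le\ell$, then $\|u_-\|_2\le C$.

The third shows how conditioning improves below the critical level.

**Lemma 3.** Let $u\in X$ and $\gamma(u)=(1-\|r(u)\|_p/\ell)_+$. For $\theta\in[0,1]$, let $u^\theta\in X$ solve $r(u^\theta)=(1-\theta)r(u)$. Then
$$\|u-u^\theta\|_2\le\theta K(u)\|r(u)\|_p,\qquad K(u)=\frac{C\varepsilon^{-5}}{\gamma(u)+\delta}.$$

The last is the Bronsard–Kohn principle.

**Lemma 4.** Let $u(t)$ be a descent path. Let $\eta,H>0$, with $\eta^2\ge2\varepsilon^3\mathcal L(u(0))$. Suppose that $\mathcal L(v)\ge\mathcal L(u(0))-H$ for every $v\in X$ with $\|v-u(0)\|_2\le2\eta$. Then $\|u(t)-u(0)\|_2\le\eta$ for $t\le\eta^2/(2H)$.

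We can now state the main result.

**Theorem 1.** Let $p\in\{1,2\}$. For $g\ge-\frac12$ with $(1+g)\ell\le1$, define
$$\Theta(g)=\begin{cases}\big(|g|+e^{-R/\varepsilon}\big)^{-1},&g\le0,\\[3pt] e^{R/\varepsilon}+g\,e^{2R/\varepsilon},&g\ge0.\end{cases}$$
The following hold for small $\varepsilon$, uniformly in $g$ and $\tau$.

(a) Every implicit gradient descent with $\|r(u_0)\|_p\le(1+g)\ell$ has $T\le\varepsilon^{-12}\Theta(g)$.

(b) There is $u_0\in X$ with $\|r(u_0)\|_p\le(1+g)\ell$ such that every descent path from $u_0$ has $1+T\ge\varepsilon^{12}\Theta(g)$.

(c) For $g=0$, this $u_0$ satisfies $\|u_0\|_2\le C$. Until time $c\varepsilon^4e^{R/\varepsilon}$, every descent path from it is negative on a largest inscribed ball, apart from a set of volume $C\varepsilon$.

**Proof Sketch.** Using $u^\theta$ as a competitor, Lemma 3 shows that the loss decays at rate $(\gamma+\delta)^2$, up to powers of $\varepsilon$. Integrating this rate gives $\Theta$. For the lower bound, we prescribe a concentrated negative residual that makes $u_0$ negative on an inscribed ball. Lemma 2 shows that no nearby function has appreciably smaller loss, and Lemma 4 applies. The appendix contains complete proofs of all results.

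The estimates in the proof concern $L^2$ distances at given times and are uniform in $\tau$. They therefore pass to every pointwise $L^2$ limit of the scheme as $\tau\to0$. Part (c) shows that the failure is macroscopic, even though the loss is $O(\varepsilon^3)$ throughout.

### 3.3 Metastable States

Slow motion also occurs near every Lipschitz solution of (1).

**Theorem 2.** Let $p=2$ and $\alpha>0$. Let $w$ be 1-Lipschitz on $\bar\Omega$, with $w=0$ on $\partial\Omega$. For every small $\varepsilon$ there is $u_0\in X$ with $\mathcal L(u_0)\le C\varepsilon^3$ such that every descent path from $u_0$ satisfies
$$\|u(t)-w\|_2\le\alpha\qquad\text{for }0\le t\le e^{c/\varepsilon}.$$

Thus, although the viscous loss has a unique minimizer, training for a subexponential time rules out none of the Lipschitz solutions of (1) in the worst case.

## 4 Annealing

### 4.1 The Gradient Flow

Krishnan & Duraiswami (2025) report their best results with $p=1$, for which their flow is
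$$u_t=\nabla\cdot\Big(z\frac{\nabla u}{|\nabla u|}\Big)+\varepsilon(t)\Delta z,\qquad z\in\operatorname{sign}r(u). \tag{4}$$
Bounded sequences in $L^1$ can concentrate. In this section we therefore allow $r(u)$ to be a finite measure, and $\mathcal L(u)$ is its total variation.

A *solution* of (4) is a Lipschitz curve in $L^2$ such that $u(t)\in W^{1,1}_0$ has a residual of this kind. For almost every $t$, equation (4) must hold in distributions, with a Lipschitz function $z$ satisfying $|z|\le1$, $z\,r(u)=|r(u)|$ and $z=0$ on $\partial\Omega$.

### 4.2 Exact Solutions

Let $\Omega=B_R$. For $0<\rho<R$, define
$$U_{\rho,\varepsilon}(x)=-\int_{|x|}^R\frac{y(s)}{s^2}\,ds,\qquad y(s)=\frac1\varepsilon\int_s^\rho\sigma^2e^{-|\sigma-s|/\varepsilon}\,d\sigma. \tag{5}$$
As $\varepsilon\to0$, this tends to the zig-zag $U_{\rho,0}(x)=R-\rho-\big||x|-\rho\big|$. For $\rho>R/2$, the zig-zag has a ghost sphere at $|x|=2\rho-R$.

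**Theorem 3.** Let $\Omega=B_R$, $p=1$ and $0<\rho_1<\rho_0<R$. Let $\varepsilon(t)\ge0$ be nonincreasing and Lipschitz, with $0<\varepsilon(0)\le c$ and $|\dot\varepsilon|\le c$. Then (4) has a solution $u(t)=U_{\rho(t),\varepsilon(t)}$ with $\rho(0)=\rho_0$, defined at least until $\rho$ reaches $\rho_1$. Its loss is at most $8\pi\varepsilon(t)^3$, and
$$\dot\rho=-\frac{3+o(1)}{4\rho}\,e^{-\rho/\varepsilon}+O(|\dot\varepsilon|), \tag{6}$$
where $o(1)\to0$ as $\varepsilon\to0$. Exponentials are read as zero when $\varepsilon=0$. If
$$\int_0^\infty e^{-\rho_1/\varepsilon(t)}\,dt\le1, \tag{7}$$
then the solution is global, and for all $t\ge0$,
$$|\rho(t)-\rho_0|+\|u(t)-U_{\rho_0,0}\|_2\le C\varepsilon(0).$$

Condition (7) holds whenever the schedule reaches zero by time $e^{\rho_1/\varepsilon(0)}$. Training then ends at a zig-zag with exactly zero Eikonal loss. It also holds for $\varepsilon(t)=a/\log(t+t_0)$ with $a<\rho_1$ and $t_0$ large, so even logarithmic annealing can fail.

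At constant viscosity, (6) shows that the time to shrink from $\rho_0$ to $\rho_1$ is
$$\big(\tfrac43+o(1)\big)\,\rho_0\,\varepsilon\,e^{\rho_0/\varepsilon}.$$
For illustration, at $\rho_0=3/4$ the leading term is about $2\cdot10^2$ for $\varepsilon=0.1$ and $6\cdot10^6$ for $\varepsilon=0.04$.

## 5 Conclusion

The linear stability of the viscous loss extends to global convergence, but not to convergence in time polynomial in $1/\varepsilon$. In the worst case the viscosity must be compared with the inradius of the shape. This supports the large initial viscosities used by Krishnan & Duraiswami (2025), to which our small-viscosity lower bounds do not apply.

The analysis has several limits. It omits sampling noise and the non-manifold penalty. The slow initial data are specially prepared, and we make no claim about random initialization. The data that attain $e^{2R/\varepsilon}$ have exponentially large amplitude. For bounded data above the critical loss, we only place the exponent between $R$ and $2R$. Theorem 3 constructs solutions and does not assert their uniqueness.

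## A Appendix

### A.1 Elliptic Estimates

We use the following standard facts, for measurable $|b|\le1$ and $\lambda\ge0$.

**(E1)** The operator $L_b+\lambda$ satisfies the weak maximum principle in $H^1$. It is an isomorphism $H^1_0\to H^{-1}$ and $X\to L^2$ [GT, Theorems 8.1, 8.3, 8.12]. For any $u,v$ we can write $|\nabla u|-|\nabla v|=b\cdot\nabla(u-v)$ with $|b|\le1$. Hence $u\mapsto r(u)+\lambda u$ satisfies the comparison principle as well. In particular $u_\varepsilon\ge0$.

**(E2)** If $\mu\in H^1_0$ and $-\Delta\mu=h+\nabla\cdot F$, then $\|\mu\|_\infty\le C(\|h\|_2+\|F\|_4)$ [GT, Theorem 8.16].

**(E3)** Let $B\Subset B'$ be fixed balls. If $v\in H^1(B')$ and $b\cdot\nabla v-\Delta v=f$, then $\sup_B|v|\le C(\|v\|_{L^{3/2}(B')}+\|f\|_{L^2(B')})$ [GT, Theorem 8.17].

**(E4)** There is $\kappa\ge0$ with $\Delta d\le\kappa$ in distributions on $\Omega$. Indeed, $\Omega$ has exterior tangent balls of a fixed radius $a$. The function $d$ is the minimum of $|x-y|-a$ over their centers $y$, and these functions have Hessians at most $I/a$ in $\Omega$. It follows that $r((1+2\kappa\varepsilon)d)\ge0$ weakly.

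We write $E(x)=e^{-|x|/\varepsilon}$. With $p'$ the conjugate exponent, direct integration gives
$$\int_{B_s}E=8\pi\varepsilon^3(1-q(s)),\qquad \|E\|_{L^{p'}(\mathbb R^3)}=8\pi\varepsilon^3/\ell. \tag{8}$$

### A.2 Mathematical Proofs

#### A.2.1 Proof of Lemma 1

Let $k=\varepsilon^{-1}+\kappa+1$, and define $F$ by $F(0)=0$ and $F'(s)=e^{k(R-s)}$. By (E4), in the weak sense,
$$L_bF(d)\ge(-1+\varepsilon k-\varepsilon\kappa)F'(d)\ge\varepsilon.$$
Therefore $0\le G_b1\le F(R)/\varepsilon\le C/\delta$.

For $0\le h\in L^2$, let $\mu=G_b^*h\ge0$. Then $\mu\in H^1_0$ solves $-\varepsilon\Delta\mu=h+\nabla\cdot(b\mu)$, and
$$\|\mu\|_1=\langle h,G_b1\rangle\le\|h\|_2\|G_b1\|_2.$$
By (E2) and interpolation,
$$\|\mu\|_\infty\le C\varepsilon^{-1}\big(\|h\|_2+\|\mu\|_\infty^{3/4}\|\mu\|_1^{1/4}\big).$$
Young's inequality gives $\|\mu\|_\infty\le C\varepsilon^{-4}(1+\|G_b1\|_2)\|h\|_2$. The bound on $G_bf$ follows by duality.

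For solvability, consider the continuous compact map
$$\mathcal F(v)=(-\varepsilon\Delta+\lambda)^{-1}(1+f-|\nabla v|)$$
on $H^1_0$. If $v=\sigma\mathcal F(v)$ with $\sigma\in[0,1]$, then $(L_b+\lambda)v=\sigma(1+f)$ for some $|b|\le1$. Thus $|v|\le G_b|1+f|$, which bounds $v$ in $L^2$. Testing the equation with $v$ bounds it in $H^1_0$. Schaefer's theorem gives a fixed point, which lies in $X$. It is unique by (E1). ∎

#### A.2.2 Proof of Lemma 2

First let $u$ be a nonconstant polynomial, and suppose that $\bar U\cap\{u\le a_1\}$ is a nonempty compact subset of $U$. Put $f=r(u)_-$. For $\min_{\bar U}u\le a\le a_1$, let $A_a=U\cap\{u<a\}$ and
$$V(a)=|A_a|=\tfrac43\pi s(a)^3,\qquad J(a)=\int_{A_a}\Delta u,\qquad F(a)=\int_{A_a}f.$$
A nonconstant polynomial has null level sets and finitely many critical values. So $V,J,F$ are continuous, vanish at the lowest level, and are $C^1$ off a finite set.

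At a regular value, $J=\int_{\partial A_a}|\nabla u|\ge0$ and $V'=\int_{\partial A_a}|\nabla u|^{-1}$. Let $P$ be the area of $\partial A_a$. Cauchy–Schwarz gives $P^2\le JV'=4\pi s^2s'J$. Combined with the isoperimetric inequality, this yields
$$4\pi s^2\le P\le Js'. \tag{9}$$
Since $\varepsilon\Delta u\le|\nabla u|-1+f$, the coarea formula and (9) give
$$\varepsilon J'\le Js'-V'+F'.$$

Multiply by $e^{-s/\varepsilon}$ and integrate. The function $\varphi=e^{-s(u)/\varepsilon}$ on $A_a$ is equimeasurable with $E$ on $B_{s(a)}$. Hölder's inequality and (8) therefore give
$$0\le\varepsilon e^{-s(a)/\varepsilon}J(a)\le\int_{A_a}(f-1)\varphi\le8\pi\varepsilon^3\Big(\frac{\|f\|_{L^p(A_a)}}{\ell}-1+q(s(a))\Big). \tag{10}$$

Suppose also that $\|f\|_p/\ell\le1+e^{-\operatorname{diam}\Omega/\varepsilon}$. Then (10) gives $J\le C$, and (9) gives $1\le Cs'/s^2$. Integrating from $a$ to $a_1$ yields $a_1-a\le C/s(a)$. Hence
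$$V(a)\le\min\{|\Omega|,\,C(a_1-a)^{-3}\},\qquad\text{so}\qquad\|(a_1-u)_+\|_{L^2(U)}\le C. \tag{11}$$

Now let $u\in X$. Choose nonconstant polynomials $u_j\to u$ in $H^2(\Omega)$. Then $u_j\to u$ uniformly and $r(u_j)\to r(u)$ in $L^2$. For $a_1<a_0$ and large $j$, the set $\bar U\cap\{u_j\le a_1\}$ is a compact subset of $A$.

Apply (10) to $u_j$ at $a=a_1$, let $j\to\infty$, and then let $a_1\uparrow a_0$. Since $q$ is continuous and decreasing, this proves (a). The same limits in (11), with $U=\Omega$ and $a_0=0$, prove (b). ∎

#### A.2.3 Proof of Lemma 3

Let $b(u)=\nabla u/|\nabla u|$, set to zero where $\nabla u=0$. Then $L_{b(u)}u=1+r(u)$, whereas $L_bv\le1+r(v)$ for every $v$ and every $|b|\le1$. We claim that
$$\|G_{b(u)}1\|_2\le C\varepsilon^{-1}/(\gamma(u)+\delta). \tag{12}$$

If $\gamma(u)\le\delta$, this follows from Lemma 1. Otherwise put $\beta=\gamma(u)/2$ and
$$v=\frac{u-\beta G_{b(u)}1}{1-\beta}.$$
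Then $r(v)\ge L_{b(u)}v-1=r(u)/(1-\beta)$. So $\|r(v)_-\|_p\le\ell$, and Lemma 2(b) gives $\|v_-\|_2\le C$.

We also have $-\varepsilon\Delta u\le1+|r(u)|$. The inverse Dirichlet Laplacian maps $L^1$ to $L^2$ in three dimensions, so $\|u_+\|_2\le C/\varepsilon$. Now (12) follows from $0\le\beta G_{b(u)}1\le u_++v_-$.

Finally,
$$L_{b(u)}(u-u^\theta)\ \ge\ \theta r(u)\ \ge\ L_{b(u^\theta)}(u-u^\theta).$$
By (E1), $u-u^\theta$ lies between $\theta G_{b(u)}r(u)$ and $\theta G_{b(u^\theta)}r(u)$. Apply Lemma 1 and (12) to both, using $\gamma(u^\theta)\ge\gamma(u)$. ∎

#### A.2.4 Proof of Lemma 4

Let $t\le\eta^2/(2H)$. By (3), if $\|u(t)-u(0)\|_2$ is at most $2\eta$, then it is at most $\eta$. This distance starts at zero. It is either continuous or has jumps of size at most $(2\tau\mathcal L(u(0)))^{1/2}\le\eta$. It therefore cannot cross the interval $(\eta,2\eta]$. ∎

#### A.2.5 Proof of Theorem 1(a)

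Write $y_k=\|r(u_k)\|_p\le1$ and $z_k=\gamma(u_k)+\delta$. Take the competitor $u_k^\theta$ with $\theta=\tau/K(u_k)^2\le1$. By Lemma 3,
$$\Psi_k(u_k)-\Psi_k(u_k^\theta)\ge\theta y_k^p-\tfrac12\theta y_k^2\ge\tfrac12\theta y_k^p.$$
Thus $y_{k+1}^p\le(1-\theta/4)y_k^p$. For small $\varepsilon$, this gives
$$y_{k+1}\le(1-\tau\varepsilon^{11}z_k^2)\,y_k.$$
The descent has at most three stages.

1. While $y_k>\ell$, the ratio $y_k/\ell$ falls by at least $\tau\varepsilon^{11}\delta^2$ per step. This stage lasts at most $\tau+\varepsilon^{-11}g_+\delta^{-2}$.
2. While $\ell/2<y_k\le\ell$, we have $z_{k+1}\ge z_k+\frac12\tau\varepsilon^{11}z_k^2$. Hence $1/z_k$ falls by at least $\frac14\tau\varepsilon^{11}$ per step. This stage lasts at most $\tau+4\varepsilon^{-11}/(g_-+\delta)$.
3. Afterwards $z_k\ge\frac12$, so $y_k$ decays at rate at least $\varepsilon^{11}/4$. Lemma 3 with $\theta=1$ gives $\|u_k-u_\varepsilon\|_2\le C\varepsilon^{-5}y_k$. This stays below $\varepsilon^3$ after a further time $C\varepsilon^{-11}\log(1/\varepsilon)$.

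Since $\Theta(g)\ge1$, the total is at most $\varepsilon^{-12}\Theta(g)$. ∎

#### A.2.6 Proof of Theorem 1(b) and (c)

**Step 1: the pit.** For $p=2$, let $m=8E$. For $p=1$, let
$$m=\frac{8\pi\varepsilon^3}{|B_h|}\,E^{-1}\mathbf 1_{B_h},\qquad h=\varepsilon\delta^2.$$
In both cases $\int_{\mathbb R^3}(m-1)E=0$ and $\|m\|_{L^p(\mathbb R^3)}\le(1+2\delta^2)\ell$. Define a radial $C^{1,1}$ function $\Phi$, up to a constant, by
$$\Phi'(s)=\frac{e^{s/\varepsilon}}{4\pi\varepsilon s^2}\int_{B_s}(m-1)E. \tag{13}$$
The function $m-1$ changes sign once, from positive to negative, so $\Phi'>0$ for $s>0$. Differentiation gives $\Phi'-\varepsilon\Delta\Phi=1-m$, that is, $r(\Phi)=-m$.

With $\sigma=s/\varepsilon$, formula (8) gives
$$\Phi'=1+\frac2\sigma+\frac2{\sigma^2}-\begin{cases}0,&p=1,\ s\ge h,\\ e^{-\sigma}\big(4+4/\sigma+2/\sigma^2\big),&p=2.\end{cases} \tag{14}$$
In particular $1\le\Phi'\le3$ for $s\ge2\varepsilon$.

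Let $\rho\in[4\varepsilon,R]$. Place the origin at a point where $d=\rho$, and normalize $\Phi(\rho)=0$. Then $\Phi\ge0$ on $\partial\Omega$, and $\Phi\le-2\varepsilon$ on $B_{\rho-2\varepsilon}$.

**Step 2: the exit time.** Let $b=x/|x|$, $S=G_b1$ and $M=\sup S$. We show that
$$S\ge c\varepsilon^3e^{\rho/\varepsilon}\ \text{ on }B_{\rho-\varepsilon},\qquad M\le C\varepsilon^{-1}e^{\rho/\varepsilon}. \tag{15}$$
The first bound follows by comparison on $B_\rho$ with
$$\int_{|x|}^\rho2\varepsilon^2s^{-2}e^{s/\varepsilon}(1-q(s))\,ds,$$
which solves $L_bv=1$ there with zero boundary values.

For the second, note that $L_b\Phi=1-m\ge\frac12$ outside $B_{3\varepsilon}$. Comparison on $\Omega\setminus\bar B_{3\varepsilon}$ gives $S\le\sup_{B_{3\varepsilon}}S+2(\Phi-\Phi(3\varepsilon))$ there. Applying (E3) at scale $\varepsilon$, we obtain
$$M\le C+C\varepsilon^{-3/2}\|S\|_{L^2(B_{4\varepsilon})}.$$
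Since $E\,L_bS=-\varepsilon\nabla\cdot(E\nabla S)$, we also have
$$\varepsilon\int_\Omega E|\nabla S|^2=\int_\Omega ES\le8\pi\varepsilon^3M.$$

Extend $S$ by zero. Translate $B_{4\varepsilon}$ by the distance $\rho+4\varepsilon$ towards a nearest boundary point. The translate lies outside $\Omega$, by the exterior ball condition. Integrating $\nabla S$ along this translation gives
$$\|S\|_{L^2(B_{4\varepsilon})}^2\le C\int_{B_{\rho+8\varepsilon}}|\nabla S|^2\le C\varepsilon^2e^{\rho/\varepsilon}M.$$
Hence $M\le C+C(\varepsilon^{-1}e^{\rho/\varepsilon}M)^{1/2}$, which proves (15).

**Step 3: trapping.** For $|\beta|\le\frac12$, let $u_0\in X$ solve $r(u_0)=-(1+\beta)m$. Then
$$\|r(u_0)\|_p\le(1+\beta)(1+2\delta^2)\ell. \tag{16}$$
Moreover $L_bu_0\le(1+\beta)(1-m)-\beta$, so comparison gives
$$u_0\le(1+\beta)\Phi-\beta S. \tag{17}$$

Suppose that $u_0\le-D$ on $B_{\rho-2\varepsilon}$ for some $D\ge\varepsilon$, and put $\eta=\frac12D\varepsilon^{3/2}$. Let $v\in X$ satisfy $\|v-u_0\|_2\le2\eta$. By Chebyshev's inequality, $v<0$ on $B_{\rho-2\varepsilon}$ outside a set of volume at most $\varepsilon^3$. Thus $|\{v<0\}|\ge|B_{\rho-3\varepsilon}|$.

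Lemma 2(a), with $U=\Omega$ and $a_0=0$, gives $\mathcal L(v)\ge\ell^p(1-2q(\rho-3\varepsilon))$. Also $2\varepsilon^3\mathcal L(u_0)\le C\varepsilon^6\le\eta^2$. By (16), Lemma 4 applies with
$$H=C\varepsilon^3\big(\beta_++\varepsilon^{-2}e^{-\rho/\varepsilon}\big).$$
Every descent path from $u_0$ therefore stays within $\eta$ of $u_0$ until time
$$t_*=\frac{cD^2}{\beta_++\varepsilon^{-2}e^{-\rho/\varepsilon}}. \tag{18}$$
Since $u_\varepsilon\ge0$, we have $\|u_0-u_\varepsilon\|_2\ge D|B_{2\varepsilon}|^{1/2}>10\eta$. Hence $T\ge t_*$.

**Step 4: choice of parameters.** First let $g\le0$. Take
$$\rho=\min\Big\{R,\ \varepsilon\log\frac{\varepsilon^3}{2|g|}\Big\},\qquad\beta=-\varepsilon^3e^{-\rho/\varepsilon},$$
with $\rho=R$ when $g=0$. If $\rho<4\varepsilon$, then $\Theta(g)\le C\varepsilon^{-3}$ and (b) is trivial.

Otherwise (16) gives $\|r(u_0)\|_p\le(1+\beta/2)\ell\le(1+g)\ell$. By (15) and (17), on $B_{\rho-2\varepsilon}$,
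$$u_0\le-2(1+\beta)\varepsilon+C\varepsilon^2\le-\varepsilon.$$
So (18) holds with $D=\varepsilon$, and $T\ge c\varepsilon^4e^{\rho/\varepsilon}\ge c\varepsilon^7\Theta(g)$.

For $g=0$, Step 3 also gives the sign statement in (c). The bound $\|u_0\|_2\le C$ follows from Lemma 2(b) and from $u_0\le(1+2\kappa\varepsilon)d$, which holds by comparison.

If $0<g\le\varepsilon^{-3}\delta$, then $\Theta(g)\le2\varepsilon^{-3}/\delta$, and the datum for $g=0$ suffices.

Finally, let $g>\varepsilon^{-3}\delta$. Take $\rho=R$ and $\beta=\frac12\min(g,1)$. Then (16) is at most $(1+g)\ell$. By (15) and (17), we may take $D=c\beta\varepsilon^3/\delta\ge\varepsilon$. Since $\beta\ge\varepsilon^{-2}\delta$, (18) gives $T\ge c\beta\varepsilon^6\delta^{-2}$. The restriction $g\le1/\ell$ implies $\beta\ge c\varepsilon^3g$, and so $T\ge c\varepsilon^9\Theta(g)$. ∎

#### A.2.7 Proof of Theorem 2

**Step 1: finitely many pits.** Fix a small $h>0$. Choose distinct points $x_1,\dots,x_N\in\Omega$ such that every point of $\bar\Omega$ is within $h$ of one of them. Set
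$$c_i=(1-h)w(x_i),\qquad W(x)=\min\Big\{d(x),\ \min_i\big(c_i+|x-x_i|\big)\Big\}.$$
Then $(1-h)w\le W\le(1-h)w+2h$. Choose $h$ so that $\|W-w\|_2\le\alpha/3$. The function $W$ vanishes on $\partial\Omega$, and its extension by zero is 1-Lipschitz.

We have $c_i<d(x_i)$, and $c_i<c_j+|x_i-x_j|$ for $j\ne i$. Hence there is $a>0$ such that the closed balls $\bar B_{4a}(x_i)$ are disjoint, lie in $\Omega$, and satisfy $W=c_i+|x-x_i|$ on $\bar B_{4a}(x_i)$.

**Step 2: the initial datum.** Use $m=8E$ and the profile (13), now with $\Phi(0)=0$. By (13) and (14), $0\le\Phi'\le C_1$ for an absolute constant $C_1\ge1$. Also $\Phi(s)\to s$ locally uniformly as $\varepsilon\to0$.

Put $m_i=m(\cdot-x_i)$ and $\lambda=e^{-a/(C_1\varepsilon)}$. Let $u_0\in X$ solve
$$r(u_0)+\lambda(u_0-W)=-\sum_im_i. \tag{19}$$
We claim that $u_0\to W$ uniformly.

The function $(1+2\kappa\varepsilon)d$ is a supersolution of (19). So is $c_i+\Phi(|x-x_i|)+o(1)$, where the constant $o(1)$ is chosen to make it at least $W$. Comparison gives $u_0\le W+o(1)$.

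For a subsolution, first replace $W$ on each $B_{2a+\sqrt\varepsilon}(x_i)$ by its value on the boundary of that ball. Mollify at radius $\sqrt\varepsilon$, and divide by $1+C\sqrt\varepsilon$. The resulting function $\phi$ satisfies $r(\phi)\le0$ and is constant on each $B_{2a}(x_i)$.

Next define a radial $C^{1,1}$ function $\psi$, vanishing for $s\ge2a$, by
$$\psi'=\chi\Phi',\qquad\chi(s)=1-e^{(s-2a)/(C_1\varepsilon)}\qquad(s\le2a).$$
In $B_{2a}$ we have
$$|\nabla\psi|-\varepsilon\Delta\psi=\chi(1-m)+(1-\chi)\Phi'/C_1\le1-\chi m,\qquad(1-\chi)m\le8\lambda^2.$$
Outside $B_{2a}$ we have $m\le8\lambda^2$. Consequently $\underline u=\phi+\sum_i\psi(|x-x_i|)$ satisfies $r(\underline u)\le-\sum_im_i+C\lambda^2$. It also converges uniformly to $W$.

Subtracting the constant $\|\underline u-W\|_\infty+C\lambda$ gives a subsolution of (19) that is nonpositive on $\partial\Omega$. This proves the claim.

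For $i\ne j$ we have $m_im_j\le64e^{-8a/\varepsilon}$. Therefore (19) gives
$$\mathcal L(u_0)\le N\ell^2+C\lambda. \tag{20}$$

**Step 3: nearby functions keep every pit.** Let $v\in X$ satisfy $\mathcal L(v)\le\mathcal L(u_0)$ and $\|v-W\|_2\le1$. Testing $|\nabla v|-\varepsilon\Delta v=1+r(v)$ with $v$ gives $\|\nabla v\|_2\le C/\varepsilon$.

Fix $0\le\zeta\in C_c^\infty(\Omega)$ equal to $1$ near all the balls $\bar B_{4a}(x_i)$. For $x$ in one of these balls, test the same equation with $\omega(y)=\zeta(y)e^{-|y-x|/(2\varepsilon)}$. Since $\varepsilon|\nabla\omega|\le\omega/2+Ce^{-c/\varepsilon}$, we obtain
$$\tfrac12\int\omega|\nabla v|\le\int\omega\,(1+|r(v)|)+Ce^{-c/\varepsilon}\|\nabla v\|_1\le C\varepsilon^3.$$

Thus the mean of $|\nabla v|$ over $B_{2\varepsilon}(x)$ is bounded. By (20), so is the mean of $r(v)^2$. Apply the Sobolev–Poincaré inequality and (E3) to $v(x+\varepsilon\,\cdot)/\varepsilon$ minus its mean. This gives $\operatorname{osc}_{B_\varepsilon(x)}v\le C\varepsilon$. Chaining these balls yields
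$$|v(x)-v(x')|\le C(|x-x'|+\varepsilon)\qquad\text{on each }B_{4a}(x_i).$$

If $|v-W|>a/2$ at some point of $\bar B_{3a}(x_i)$, it follows that $|v-W|>a/4$ on a ball of fixed radius. So there is $\eta\in(0,\min(\alpha,1)/3)$, independent of $\varepsilon$, such that $\|v-W\|_2\le3\eta$ forces $|v-W|\le a/2$ on every $\bar B_{3a}(x_i)$.

In that case apply Lemma 2(a) with $U=B_{3a}(x_i)$ and $a_0=c_i+2a$. The sublevel set contains $B_a(x_i)$. Summing over the disjoint balls gives
$$\mathcal L(v)\ge N\ell^2(1-2q(a))\ge N\ell^2-C\lambda.$$

For small $\varepsilon$ we have $\|u_0-W\|_2\le\eta$. By (20), Lemma 4 now applies with $H=C\lambda$. It gives $\|u(t)-w\|_2\le2\eta+\alpha/3\le\alpha$ for $t\le c/\lambda$. ∎

#### A.2.8 Proof of Theorem 3

**Step 1: the family.** Write $U=U_{\rho,\varepsilon}$ and $s=|x|$. The function $y$ in (5) has the sign of $\rho-s$ and solves $|y|-\varepsilon y'=s^2$. Since $U'=y/s^2$ and $\Delta U=y'/s^2+4\pi y(0)\delta_0$, where $\delta_0$ is the Dirac mass,
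$$r(U)=-4\pi\varepsilon y(0)\,\delta_0=-8\pi\varepsilon^3(1-q(\rho))\,\delta_0.$$
This gives the bound on the loss. It also shows that the sign condition in (4) amounts to $z(0)=-1$ and $|z|\le1$.

Let $\rho$ range over $I=[\rho_1,(\rho_0+R)/2]$, and put $\nu(s)=\varepsilon^{-1}e^{-|s-\rho|/\varepsilon}$. Differentiating
$$y(s)=\int_0^{(\rho-s)/\varepsilon}(s+\varepsilon\xi)^2e^{-|\xi|}\,d\xi$$
gives
$$\partial_\rho y=\rho^2\nu,\qquad|\partial_\varepsilon y|\le\rho^2\frac{|s-\rho|}{\varepsilon}\,\nu+2s+4\varepsilon.$$
Both $\nu$ and $|s-\rho|\nu/\varepsilon$ have integral at most $2$ and are uniformly bounded on $[0,\rho/2]$. Therefore
$$|\partial_\rho U|+|\partial_\varepsilon U|\le C/s. \tag{21}$$
Since $1/|x|\in L^2(B_R)$, the map $(\rho,\varepsilon)\mapsto U$ is Lipschitz into $L^2$, up to and including $\varepsilon=0$.

**Step 2: the equation for $\rho$.** For radial $f$, define
$$Jf(s)=\frac1{s^2}\int_0^sf(\sigma)\sigma^2\,d\sigma,\qquad Qf=\int_0^R\nu\,Jf\,ds.$$
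By (21), $J\partial_\rho U$, $J\partial_\varepsilon U$ and $Q\partial_\varepsilon U$ are uniformly bounded.

As $\varepsilon\to0$, the measure $\nu\,ds$ concentrates at $\rho$ with mass $2$. Hence $\partial_\rho U\to-2\cdot\mathbf 1_{s<\rho}$ in $L^1(s^2ds)$, by dominated convergence. It follows that $J\partial_\rho U\to-\frac23\min(s,\rho)^3/s^2$ uniformly for $s\ge\rho/2$, and so
$$Q\partial_\rho U=-\tfrac43\rho+o(1).$$
The same argument applies along any convergent sequence of radii, so this limit is uniform on $I$.

While $\varepsilon(t)>0$, let $\rho(t)$ solve
$$\dot\rho\,Q\partial_\rho U+\dot\varepsilon\,Q\partial_\varepsilon U=e^{-\rho/\varepsilon},\qquad\rho(0)=\rho_0. \tag{22}$$
The coefficients are continuous in $(\rho,\varepsilon)$, so Carathéodory's theorem gives a solution for as long as $\rho\in I$. It satisfies (6). In particular $\rho\le\rho_0+C\varepsilon(0)$, so it can leave $I$ only at $\rho_1$.

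**Step 3: the multiplier.** Put $u(t)=U_{\rho(t),\varepsilon(t)}$ and $j=Ju_t$. By (21) and (6), $|j|\le C(|\dot\rho|+|\dot\varepsilon|)\le1$, provided the constant $c$ in the theorem is small. Define
$$z(s)=\begin{cases}-e^{-s/\varepsilon}+\dfrac1\varepsilon\displaystyle\int_0^se^{(\sigma-s)/\varepsilon}j(\sigma)\,d\sigma,&s\le\rho,\\[10pt]-\dfrac1\varepsilon\displaystyle\int_s^Re^{(s-\sigma)/\varepsilon}j(\sigma)\,d\sigma,&s\ge\rho.\end{cases}$$
The two expressions agree at $s=\rho$ exactly when $\int_0^R\nu j\,ds=e^{-\rho/\varepsilon}$, which is (22). Thus $z$ is Lipschitz, with $z(0)=-1$ and $z(R)=0$. The bound $|j|\le1$ gives $|z|\le1$ on both pieces.

Differentiation gives $\operatorname{sign}(\rho-s)\,z+\varepsilon z'=j$. Equivalently,
$$z\frac{\nabla u}{|\nabla u|}+\varepsilon\nabla z=j\,\frac{x}{|x|}.$$
This field is bounded, so its divergence has no point mass at the origin. The divergence equals $s^{-2}(s^2j)'=u_t$, which proves (4).

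If $\varepsilon$ reaches zero at a finite time, then $\rho$ has a limit there. We keep $\rho$ constant afterwards. The function $U_{\rho,0}$ has zero residual and solves (4) with $z=0$.

**Step 4: survival.** Assume (7), and let $a=(\rho_0-\rho_1)/2$. As long as $\rho\ge\rho_1+a$, integrating (6) gives
$$|\rho(t)-\rho_0|\le Ce^{-a/\varepsilon(0)}\int_0^\infty e^{-\rho_1/\varepsilon(t')}\,dt'+C\varepsilon(0)\le C\varepsilon(0).$$
For small $\varepsilon(0)$, the right side is less than $a$. Thus $\rho$ never reaches $\rho_1+a$, and the estimate holds for all time. The $L^2$ bound follows from (21). ∎
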